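\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist{noitemsep,topsep=0cm,leftmargin=*}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[The Phase Transition of Error Constrained Dictionary Learning]{The Optimal Value and the Phase Transition of Error Constrained Dictionary Learning}
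\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Error constrained dictionary learning asks for $K$ atoms that reconstruct every sample to within a given threshold at the least average $\ell_1$-cost. The problem is not convex. In this article we solve it globally, to leading order, for noisy $k$-sparse combinations of $N\gg n$ incoherent and isotropic atoms in $\R^n$, with $k$ of order $n/\ln(N/n)$. We compute the limit of the optimal value in terms of the sparsity, the dictionary size, the coefficient law, the noise and the error threshold. When $K$ matches $N$, we also compute the least cost at every given overlap with the generating atoms, and deduce the exact sparsity below which all nearly optimal dictionaries recover almost all of these atoms. For noiseless coefficients of equal magnitude this is the Donoho--Tanner threshold of basis pursuit with a known dictionary. For unequal magnitudes it is strictly larger. For random atoms, $K$ samples suffice up to two logarithmic factors.
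\end{abstract}

\maketitle

\section{Introduction}
A signal is easier to store, denoise and interpret when it is a combination of a few known vectors. Classical bases provide such vectors for some classes of signals, and \emph{dictionary learning} tries to extract them from the data. Sparsity is usually promoted by the $\ell_1$-norm. Sheriff and Chatterjee \cite{SC19} argued that accuracy should be imposed on each sample separately, and studied the problem
\begin{equation}\label{eq:intro}
\begin{cases}
\begin{aligned}
&\operatorname*{minimize}_{D,\,(f_t)_t} && \frac1T\sum_{t=1}^T\|f_t\|_1\\
&\text{subject to} && D\in\cD,\quad \|x_t-Df_t\|\le\epsilon_t\ \text{ for all } t,
\end{aligned}
\end{cases}
\end{equation}
where $\cD$ is the set of $n\times K$ matrices whose columns, the \emph{atoms}, have length at most one. They obtained a min-max reformulation, algorithms, and conditions for stationarity. Since \eqref{eq:intro} is not convex, two basic questions remain. What is its optimal value? And if the data are generated by a dictionary, when does solving \eqref{eq:intro} reveal that dictionary?

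For the squared $\ell_2$-cost with exact reconstruction, optimal dictionaries are known explicitly \cite{SC17}. For the $\ell_1$-cost most of the theory is local. The generating dictionary is a local minimum under suitable conditions, for bases \cite{GS10,WY18}, for overcomplete dictionaries \cite{GWW11}, and in the presence of noise \cite{GJB15}. For bases it can also be singled out as the only sharp local minimum \cite{WWY20}. Global identifiability has been obtained for modified criteria that involve a volume \cite{HH23,SH25}, and there are recovery algorithms that do not solve \eqref{eq:intro}, see \cite{AGMM15,BKS15,NW23}. None of these works locates a global threshold for the overcomplete $\ell_1$-problem, although the experiments of Geng, Wang and Wright \cite{GWW11} suggest a phase transition. For Bayesian dictionary learning, thresholds have been predicted by methods of statistical physics \cite{SK13}.

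Much more is known when the dictionary is given. For a Gaussian dictionary with $N\gg n$ atoms, Donoho and Tanner \cite{DT09} showed that $\ell_1$-minimization recovers a typical $k$-sparse vector up to the sharp threshold $k\sim n/(2\ln(N/n))$. The noisy problem is governed by scalar soft thresholding \cite{BM12}.

The goal of this article is a theory of the same precision when the dictionary is optimized too. Let the samples be $k$-sparse combinations of $N\gg n$ incoherent atoms, and measure the sparsity and the size of the learned dictionary by
\[
\gamma=\lim\frac{2k\ln(N/n)}{n},\qquad \zeta=\lim\frac{\ln(K/n)}{\ln(N/n)}.
\]
We determine the optimal value of \eqref{eq:intro} to leading order. In the simplest case, with random $\pm1$ coefficients, no noise and exact reconstruction, it is
\begin{equation}\label{eq:simple}
\frac{(1+o(1))\,k}{\sqrt{\zeta\gamma+\lfloor\zeta\rfloor(1-\gamma)_+}}
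\end{equation}
for $K=N$ and for every non-integer $\zeta$. Now let the coefficients be copies of a symmetric variable $\xi$ of unit variance, let $\sigma^2$ be the noise-to-signal ratio, and let $K=N$. We prove that the nearly optimal dictionaries all recover almost every generating atom \emph{if and only if}
\[
\gamma\,(1+\sigma^2)<\|\xi\|_\infty^2 .
\]
The error threshold does not enter this condition. For Gaussian coefficients the condition always holds. Thus \eqref{eq:intro} finds the atoms at every fixed multiple of the Donoho--Tanner sparsity, even where its optimal codes are no longer the generating ones.

The main difficulty is to bound the cost of an \emph{arbitrary} dictionary from below without losing a constant. Such a dictionary may be coherent, ill conditioned and adapted to the generating atoms, so Gaussian comparison inequalities do not apply to it. We build a dual certificate by a random walk that sticks to each constraint it reaches. This device is the edge-walk of Lovett and Meka \cite{LM15} from discrepancy theory. Here its Gaussian steps are replaced by the atoms of the sample, revealed one at a time. These steps make rare large jumps in the directions of learned atoms, and the jumps produce the phase transition. The order $\sqrt{n/\ln(K/n)}$ of the cost of an unstructured unit vector is classical \cite{CP88,Glu89}.

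Section \ref{sec:problem} defines the problem and the data. Section \ref{sec:main} states and discusses the results, and Section \ref{sec:proofs} contains their proofs.

\section{The dictionary learning problem and its data}\label{sec:problem}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $[N]=\{1,\dots,N\}$. Limits are taken as $n\to\infty$. An event holds \emph{with high probability} if its probability tends to one.

\subsection{The encoding problem}
Let $\epsilon:\R^n\to[0,\infty[$ be a measurable error threshold function. The cost of encoding $x$ with $D=(d_1\ \cdots\ d_K)\in\cD$ is
\[
C_x(D)=\min\{\|f\|_1:\|x-Df\|\le\epsilon(x)\},
\]
with the value $+\infty$ if no code is feasible. This is the encoding cost of \cite{SC19} for the $\ell_1$-norm without regularization. Writing $x=Df+(x-Df)$ gives
\begin{equation}\label{eq:weak}
C_x(D)\ge\ip\lambda x-\epsilon(x)\|\lambda\|\qquad\text{whenever }\|D^\top\lambda\|_\infty\le1 .
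\end{equation}

\subsection{The Dictionary Learning Problem (DLP) for sparse data}
Let $A=(a_1\ \cdots\ a_N)$ have unit columns in $\R^n$. Fix $\sigma\ge0$ and a symmetric random variable $\xi$ with $\EE\xi^2=1$ and $\PP(\xi=0)=0$. The samples $x_1,\dots,x_T$ are independent copies of
\[
X=\sum_{i=1}^k\xi_i\,a_{J_i}+w .
\]
Here the $\xi_i$ are copies of $\xi$, the $J_i$ are uniform on $[N]$, the noise $w$ is centred Gaussian with covariance $\sigma^2(k/n)\,\mathrm{Id}$, and all are independent. The normalized objective and the optimal value of the DLP are
\[
\cC(D)=\frac1{kT}\sum_{t=1}^TC_{x_t}(D),\qquad \cC^\ast=\inf_{D\in\cD}\cC(D).
\]

\begin{assumption}\label{ass}
The following conditions hold throughout.
\begin{itemize}
\item \emph{Scaling}: $L\coloneqq\ln(N/n)\to\infty$, $2kL/n\to\gamma$ and $\ln(K/n)/L\to\zeta$, where $\gamma,\zeta\in\,]0,\infty[$.
\item \emph{Incoherence}: $\mu\coloneqq\max_{i\ne j}|\ip{a_i}{a_j}|$ satisfies $\mu L^2\to0$.
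\item \emph{Isotropy}: $\Delta\coloneqq\max_{I\subset[N]}n^{-1/2}\big\|\frac nN\sum_{j\in I}a_ja_j^\top-\frac{|I|}N\mathrm{Id}\big\|_F\to0$.
\item \emph{Tolerance}: $\EE|\epsilon(X)/\sqrt k-\eps|\to0$ for a constant $0\le\eps<\sqrt{1+\sigma^2}$.
\item \emph{Sample size}: $T/(\kappa^2KL\ln n)\to\infty$, where $\kappa\coloneqq\max_{|I|\le2k}\|A_I\|^2$ and $A_I$ consists of the columns indexed by $I$.
\end{itemize}
\end{assumption}

The ratio $N/n$ may diverge arbitrarily slowly. The Welch bound $\mu^2\ge\frac{N-n}{n(N-1)}$ gives $L=o(n^{1/4})$, so $k\to\infty$; also $k=o(n)$. Both kinds of threshold in \cite{SC19} are covered: the constant $\eps\sqrt k$ and, by Lemma \ref{lem:facts}(ii) below, the relative threshold $\eps\|x\|/\sqrt{1+\sigma^2}$.

\begin{remark}
Expanding the Frobenius norm gives
\[
\Delta^2=\frac n{N^2}\max_I\sum_{i,j\in I}\Big(\ip{a_i}{a_j}^2-\frac1n\Big).
\]
So isotropy holds whenever $\mu\le n^{-1/2}$, as for equiangular tight frames and unions of mutually unbiased bases.

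For independent uniform unit atoms with $\ln N=o(n^{1/5})$, the standard estimates $\mu=O(\sqrt{\ln N/n})$ and $\kappa=O(1+k\ln(N/k)/n)=O(1)$ hold with high probability. To check isotropy, let $E$ have entries $\ip{a_i}{a_j}^2-1/n$ off the diagonal and zeros on it. On the sphere this kernel has the single non-zero eigenvalue $2/(n(n+2))$, of multiplicity less than $n^2$, and $\EE E_{12}^4=O(n^{-4})$. Hence $\EE\tr E^4=O(N^4n^{-6}+N^3n^{-4})$, and $\Delta^2\le\frac nN(1+\|E\|)\to0$ in probability. For such atoms, $T\gg K\ln^2K$ samples suffice.
\end{remark}

\section{Main results and discussion}\label{sec:main}
The answers are expressed through a scalar problem. Let $\nu$ be a probability law on $[0,1]$, and let $Q\sim\nu$ be independent of $\xi$. It will describe how well a typical generating atom has been learned. For $\tau>0$ put
\begin{gather*}
\xi^\tau=\sgn(\xi)\min\{|\xi|,\tau/Q\},\qquad z^\tau=\xi-\xi^\tau,\\
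s_\nu(\tau)=\EE\frac{|z^\tau|}Q=\frac{\EE[\xi^\tau z^\tau]}\tau,\qquad
r_\nu(\tau)=\sqrt{\EE(\xi^\tau)^2+\sigma^2},
\end{gather*}
with $\tau/0=\infty$ and $0/0=0$. Define
\[
\Phi_\nu(\tau)=s_\nu(\tau)+\frac{(r_\nu(\tau)-\eps)_+}{\sqrt\gamma},\qquad
V(\nu)=\inf_{\tau>0}\Phi_\nu(\tau),\qquad
V_0=\frac{\sqrt{1+\sigma^2}-\eps}{\sqrt\gamma}.
\]
The first term of $\Phi_\nu$ pays for the large coefficients. The second pays for the rest of the signal as if it had no structure. For a random variable $u$ and a number $b\ge0$ put
\begin{equation}\label{eq:Theta}
\rho(u,b)=\sqrt{\EE u^2+b^2\sigma^2},\qquad\Theta(u,b)=\EE[u\xi]+b\sigma^2-\eps\rho(u,b).
\end{equation}
The pair $(u,b)$ is \emph{admissible} for $\nu$ if $Q|u|\le1$ and $\rho(u,b)\le\gamma^{-1/2}$. Finally, let $\delta_q$ be the point mass at $q$, and let
\[
\gamma^\ast=\frac{\|\xi\|_\infty^2}{1+\sigma^2}\in\,]0,\infty].
\]

\begin{lemma}\label{lem:scalar}
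The scalar problem has the following properties.
\begin{enumerate}[label=\rm(\roman*)]
\item For every $\eta>0$ there is $U\ge1$ such that the following holds for all $\nu$. Some $\tau\ge1/U$ has $\Phi_\nu(\tau)\le V(\nu)+\eta$. Some admissible pair with $|u|,b\le U$ has $\Theta(u,b)\ge V(\nu)-\eta$, where $u=u(\xi,Q)$ is odd in $\xi$ and $u\xi\ge0$.
\item $V$ is weakly continuous, and $V(\delta_1)\le V(\nu)\le V_0$. If $Q|\xi|\le\sqrt{\gamma(1+\sigma^2)}$ almost surely, then $V(\nu)=V_0$.
\item If $\gamma<\gamma^\ast$ and $\nu\ne\delta_1$, then $V(\nu)>V(\delta_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Abbreviate $s=s_\nu(\tau)$ and $r=r_\nu(\tau)$. For an admissible pair, $\EE[uz^\tau]\le s$, and $\EE[u\xi^\tau]+b\sigma^2\le\rho r$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{eq:scalarweak}
\Theta(u,b)\le s+\rho\,(r-\eps)\le\Phi_\nu(\tau).
\end{equation}

(i) The function $r$ is continuous and non-decreasing with limit $\sqrt{1+\sigma^2}$, and $r/\tau$ is non-increasing. So the $\tau>0$ with $\eps\le r\le\tau/\sqrt\gamma$ form a half-line. Let $\tau_\nu\ge0$ be its endpoint. On this half-line the pair $(\xi^\tau/\tau,1/\tau)$ is admissible, with $\rho=r/\tau$ and
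\[
\Phi_\nu(\tau)-\Theta(\xi^\tau/\tau,1/\tau)=(\gamma^{-1/2}-r/\tau)(r-\eps).
\]
This gap is at most $\tau/\gamma$, and it vanishes at $\tau_\nu$ if $\tau_\nu>0$. At $\tau=\max\{\tau_\nu,\gamma\eta/2\}$ it is therefore at most $\eta/2$. Clipping $u=\xi^\tau/\tau$ to $[-U,U]$ does not increase $\rho$. It lowers $\EE[u\xi]$ by at most $\tau^{-1}\EE[\xi^2;|\xi|>\tau U]$, which is at most $\eta/2$ for large $U$, uniformly in $\nu$. Now (i) follows from \eqref{eq:scalarweak}.

(ii) By dominated convergence, $\Phi_\nu(\tau)$ is jointly continuous in $\nu$ and $\tau\in[1/U,\infty]$, with $\Phi_\nu(\infty)=V_0$. So $V\le V_0$, and by (i), $V$ is a uniform limit of continuous functions. A pair admissible for $\delta_1$ is admissible for $\nu$, which gives $V(\delta_1)\le V(\nu)$. Under the last hypothesis, the pair $(\xi/\tau,1/\tau)$ with $\tau=\sqrt{\gamma(1+\sigma^2)}$ is admissible and has $\Theta=V_0$.

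(iii) Suppose first that $\tau_\nu=0$. Then $r\to0$ as $\tau\to0$, so $\sigma=\eps=0$ and $Q>0$ almost surely. The pairs in (i) give $V(\nu)\ge\sup_\tau s=\EE|\xi|\,\EE[1/Q]>\EE|\xi|$. On the other hand, $V(\delta_1)\le\lim_{\tau\to0}\Phi_{\delta_1}(\tau)=\EE|\xi|$.

Now let $\tau=\tau_\nu>0$, so that $V(\nu)=\Phi_\nu(\tau)$. There is a pair admissible for $\delta_1$ with $u=u(\xi)\ne0$ and $\Theta=V(\delta_1)$. It is the pair in (i) if $\tau_{\delta_1}>0$, and $(\sgn\xi,0)$ otherwise. If $V(\nu)=V(\delta_1)$, this pair gives equality throughout \eqref{eq:scalarweak}. The equality $\EE[uz^\tau]=s$ forces $z^\tau=0$ on $\{Q<1\}$. Equality in Cauchy--Schwarz forces $u=(\rho/r)\xi^\tau$. As $\{Q<1\}$ has positive probability and is independent of $\xi$, it follows that $u=(\rho/r)\xi$ and $\xi^\tau=\xi$ almost surely. Then $r=\sqrt{1+\sigma^2}>\eps$, so the last equality in \eqref{eq:scalarweak} forces $\rho=\gamma^{-1/2}$. Since $|u|\le1$, we get $\xi^2\le\gamma(1+\sigma^2)$ almost surely, contradicting $\gamma<\gamma^\ast$.
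\end{proof}

\subsection{The optimal value}
Put $m=\lfloor\zeta\rfloor$. For $\zeta<1$ let $v=V_0/\sqrt\zeta$. For $\zeta\ge1$ let
\begin{gather}
\cK=\big\{(\alpha,\varrho)\in[0,\infty[^2:\ m\alpha^2+(\zeta-m)\gamma\varrho^2\le1,\ \ \zeta\gamma\varrho^2\le1\big\},\notag\\
v=\inf_{\tau>0}\ \max_{(\alpha,\varrho)\in\cK}\Big\{\alpha\,\EE(|\xi|-\tau)_++\varrho\Big(\sqrt{\EE\min\{\xi^2,\tau^2\}+\sigma^2}-\eps\Big)_+\Big\}.\label{eq:v}
\end{gather}
For $\zeta=1$ this equals $V(\delta_1)$. We call the dictionary size \emph{matched} if $\zeta=1$ and $K\ge N$. Examples are $K=N$ and every larger constant multiple of $N$.

\begin{theorem}\label{thm:value}
If the size is matched, or if $\zeta$ is not an integer, then $\cC^\ast\to v$ in probability.
\end{theorem}

\begin{corollary}\label{cor:DT}
Let $\sigma=\eps=0$. For a matched size, $v=\EE|\xi|$ if $\gamma\le1$, and $v<\EE|\xi|$ if $\gamma>1$. If $\xi=\pm1$, the optimal value is \eqref{eq:simple} in all cases of Theorem \ref{thm:value}.
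\end{corollary}

The generating codes have average cost $(1+o(1))k\,\EE|\xi|$. So the generating factorization is asymptotically optimal among \emph{all} dictionaries of matched size exactly up to the Donoho--Tanner threshold $\gamma=1$.

\begin{remark}
The proof exhibits asymptotically optimal dictionaries. For $\zeta<1$, a covering of the sphere chosen without looking at the data is one. For $\zeta>1$ the construction uses atoms that mix a signed sum of $m$ generating atoms with an unrelated direction. Thus generating atoms are split into many variants as soon as $\zeta>1$, and they are merged in pairs once $\zeta>2$.
\end{remark}

\subsection{The landscape and the phase transition}
The \emph{overlap} of $D$ with $a_j$ is $q_j(D)=\max_l|\ip{a_j}{d_l}|$. Let $\nu_D$ be the empirical law of $q_1(D),\dots,q_N(D)$. The next theorem identifies $V(\nu)$ as the least cost of a dictionary with overlap law $\nu$.

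\begin{theorem}\label{thm:land}
Let the size be matched.
\begin{enumerate}[label=\rm(\roman*)]
\item For every $\eta>0$, with high probability, $\cC(D)\ge V(\nu_D)-\eta$ simultaneously for all $D\in\cD$.
\item For each $n$, let $q_1,\dots,q_N\in[0,1]$ be given, with empirical law $\nu$. There is $D\in\cD$ with unit atoms such that $\frac1N\sum_j|q_j(D)-q_j|\to0$ and $\cC(D)-V(\nu)\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:pt}
Let the size be matched.
\begin{enumerate}[label=\rm(\roman*)]
\item Let $\gamma<\gamma^\ast$. For every $\eta>0$ there is $c>0$ such that, with high probability, every $D\in\cD$ with $\cC(D)\le\cC^\ast+c$ satisfies
\[
\frac1N\sum_{j=1}^N\ \min_{l,\,\pm}\|a_j\pm d_l\|^2\le\eta .
\]
\item Let $\gamma\ge\gamma^\ast$. There is $D\in\cD$, depending neither on $A$ nor on the samples, such that $\cC(D)-\cC^\ast\to0$ in probability and $\frac1N\sum_jq_j(D)\to0$.
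\end{enumerate}
\end{theorem}

\begin{remark}
For bounded coefficients the landscape has a plateau even when $\gamma<\gamma^\ast$. By Lemma \ref{lem:scalar}(ii), a dictionary whose overlaps are all at most $\sqrt{\gamma/\gamma^\ast}$ does no better, to leading order, than one that ignores the data.
\end{remark}

\begin{remark}
For bounded $\kappa$ the sample size is optimal up to logarithms. Indeed, if $T\le K$, using the normalized samples as atoms gives $\cC^\ast\to0$, whereas $v>0$.
\end{remark}

\begin{remark}
All statements concern the leading order as $N/n\to\infty$. Theorem \ref{thm:pt}(i) recovers all but a vanishing fraction of the atoms with vanishing error; it does not assert exact recovery. Part (ii) says that near optimality no longer implies recovery, and leaves open whether lower order terms favour $A$. We do not give an efficient algorithm for the DLP.
\end{remark}

\section{Proofs}\label{sec:proofs}

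\begin{lemma}\label{lem:facts}
\leavevmode
\begin{enumerate}[label=\rm(\roman*)]
\item If $\|y\|\le1$, $\delta>0$ and $\delta^2\ge2\mu$, then $|\ip{a_j}y|>\delta$ for at most $2/\delta^2$ indices $j$.
\item Let $\varphi_j$ be odd measurable functions with $|\varphi_j(t)|\le|t|$, and put $Y=\sum_i\varphi_{J_i}(\xi_i)a_{J_i}+w$. Then $\|Y\|/\sqrt k-(\EE\varphi_{J_1}(\xi_1)^2+\sigma^2)^{1/2}\to0$ in mean square, uniformly in $(\varphi_j)_j$.
\item If $\ell\to\infty$ and $\ell/p\to0$, there are at most $pe^{\ell+o(\ell)}$ unit vectors in $\R^p$ whose convex hull contains the centred ball of radius $\sqrt{2\ell/p}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If there are $h$ such indices, then $h^2\delta^2\le\|\sum\pm a_j\|^2\le h+h^2\mu$ for suitable signs.

(ii) Expand $\|Y\|^2/k$. The diagonal terms are dominated by $\xi_i^2$, so they obey the law of large numbers in mean, uniformly. By symmetry, the sum of the off-diagonal terms has second moment at most $2\EE\ip{a_{J_1}}{a_{J_2}}^2\le2(1+\Delta^2)/n$. The terms containing $w$ have total mean $\sigma^2$ and variance $O(1/n)$. Conclude with $|\sqrt a-\sqrt b|^2\le|a-b|$.

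(iii) Put $h=\sqrt{2\ell/p}$. A coordinate of a uniform unit vector has density of order $\sqrt p\,(1-t^2)^{(p-3)/2}$. Integrating over $[h,h+p^{-1/2}]$ shows that every cap $\{y:\ip y\omega\ge h\}$ with $\|\omega\|=1$ has measure at least $\pi=e^{-\ell-o(\ell)}$. By the net theorem \cite{BEHW89}, for a family of sets of VC-dimension $d$ there are $O((d/\pi)\ln(1/\pi))$ points meeting every member of measure at least $\pi$. Caps have $d\le p+1$. The convex hull of the resulting points has support function at least $h$ in every direction.
\end{proof}

Apply (iii) with $p=n$ and $\ell/L$ increasing to $\zeta$ slowly enough. This gives a set $\mathcal R$ of $o(K)$ unit vectors, and of $o(N)$ unit vectors if $\zeta=1$. We call it the \emph{covering frame}. Since $2\ell/n\sim\zeta\gamma/k$, it encodes every $y\in\R^n$ to within any error $\epsilon\ge0$ at cost at most
\begin{equation}\label{eq:cover}
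(1+o(1))\sqrt{k/(\zeta\gamma)}\;(\|y\|-\epsilon)_+ .
\end{equation}

\subsection{The lower bound}
Fix $U\ge1$. A \emph{design} consists of numbers $b,U_1,\dots,U_N\in[0,U]$ and odd measurable functions $u_j$ with $0\le u_j\le U_j$ on $[0,\infty[$. Its parameters $\rho$ and $\Theta$ are given by \eqref{eq:Theta} with $u=u_J(\xi)$, where $J$ is uniform on $[N]$ and independent of $\xi$. For $\|d\|\le1$ and $I\subset[N]$ put $d^I=d-\sum_{j\in I}\ip{a_j}d\,a_j$. Expanding the square gives
\begin{equation}\label{eq:pyth}
\sum_{j\in I}\ip{a_j}d^2+\|d^I\|^2\le1+|I|^2\mu .
\end{equation}
The design is \emph{$\beta$-compatible} with $D$ if, for all $l$ and all $I$ with $|I|\le m$,
\begin{equation}\label{eq:compat}
\sum_{j\in I}U_j|\ip{a_j}{d_l}|+\rho\sqrt{\gamma(\zeta-|I|)}\,\|d_l^I\|\le1+\beta .
\end{equation}
Below, $C$ and $C_0$ denote constants that depend only on $U,\gamma,\zeta,\sigma$. The $o(1)$ terms may also depend on $\beta$, but are uniform in $D$ and in the design.

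\begin{lemma}\label{lem:walk}
Fix $\beta\in\,]0,1[$, and let $n$ be large. For every deterministic $D\in\cD$ and every $\beta$-compatible design, there is a random vector $\lambda$, defined jointly with $X$, such that
\begin{gather*}
\|D^\top\lambda\|_\infty\le1+C\beta,\qquad\|\lambda\|\le2\sqrt k/\beta,\\
\EE\big[\ip\lambda X-\eps\sqrt k\,\|\lambda\|\big]\ge k(\Theta-C\beta).
\end{gather*}
\end{lemma}

\begin{proof}
\emph{Step 1: preparation.} Put $\delta=\beta/(16U\sqrt{\zeta+1})$ and $H_l=\{j:|\ip{a_j}{d_l}|>\delta\}$. For large $n$ we have $|H_l|\le2/\delta^2$ by Lemma \ref{lem:facts}(i), $m\mu\le\delta$, and $\|d_l^I\|\le2$ whenever $|I|\le m$. For such $I$ define
\[
\upsilon_{l,I}=\gamma\rho^2\|d_l^I\|^2+\beta^2,\qquad y_{l,I}=\sqrt{\upsilon_{l,I}\,(\zeta-|I|+\beta^2)} .
\]
By \eqref{eq:compat} we can choose $C_0$ so that, for all these $l$ and $I$,
\begin{equation}\label{eq:level}
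\sum_{j\in I}U_j|\ip{a_j}{d_l}|+y_{l,I}+m(m+4)\beta<\theta\coloneqq1+C_0\beta .
\end{equation}

Let $\omega_j=\EE u_j(\xi)^2$, with average $\bar\omega$. Put $S=\frac nNAA^\top$ and $S_\omega=\frac nN\sum_j\omega_ja_ja_j^\top$. Integrating the isotropy bound over the level sets of $\omega$ gives $\|S_\omega-\bar\omega\,\mathrm{Id}\|_F\le U^2\Delta\sqrt n$. Let $W$ be spanned by the eigenvectors of $S_\omega$ with eigenvalue above $\bar\omega+U^2\sqrt\Delta$ and those of $S$ with eigenvalue above $2$. Then $\dim W\le(\Delta+\Delta^2)n=o(n)$, and
\begin{equation}\label{eq:W}
\ip y{S_\omega y}\le(\bar\omega+o(1))\|y\|^2,\qquad\ip y{Sy}\le2\|y\|^2\qquad\text{for }y\perp W .
\end{equation}

\emph{Step 2: the walk.} Write $w=\sum_{i\le k}w_i$ with independent Gaussians $w_i$ of covariance $(\sigma^2/n)\mathrm{Id}$. We reveal the triples $(J_i,\xi_i,w_i)$ in order, starting from $\lambda_0=0$. At step $i$, call $d_l$ \emph{frozen} if $|\ip{\lambda_{i-1}}{d_l}|\ge\theta$. Let $P_i$ be the orthogonal projection onto the vectors orthogonal to $W$, to $a_{J_1},\dots,a_{J_{i-1}}$, and to all frozen atoms. The step is \emph{accepted} if
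\begin{enumerate}[label=(\alph*)]
\item $\|a_{J_i}-P_ia_{J_i}\|\le\delta$;
\item $|\ip{\lambda_{i-1}}{a_{J_i}}|\le\beta$ and $\|\lambda_{i-1}\|\le\sqrt k/\beta$;
\item $U|\ip{w_i}{P_iy}|\le\beta$ for all columns $y$ of $A$ and $D$, and $U(1+\|w_i\|)\le\sqrt k$;
\item $|\ip{\lambda_{i-1}}{d_l}|+U_{J_i}|\ip{a_{J_i}}{d_l}|<\theta$ for all $l$ with $J_i\in H_l$.
\end{enumerate}
Let $\chi_i$ be the indicator of acceptance, and set
\[
\lambda_i=\lambda_{i-1}+\chi_iP_i\big(u_{J_i}(\xi_i)a_{J_i}+bw_i\big),\qquad\lambda=\lambda_k .
\]
Condition (a) fails if $J_i$ has been drawn before. The indicator $\chi_i$ does not involve $\xi_i$ and is even in $w_i$. So the increments are symmetric given the past, and $\EE\|\lambda_i\|^2\le k\rho^2$. By (b) and (c), $\|\lambda\|\le2\sqrt k/\beta$.

A step does not change the inner product with a frozen atom. If $J_i\notin H_l$, it changes $\ip{\lambda_{i-1}}{d_l}$ by at most $2U\delta+\beta\le2\beta$. If $J_i\in H_l$ and the step is accepted, then $|\ip{\lambda_i}{d_l}|\le\theta+U\delta+\beta$ by (a), (c) and (d). Hence $\|D^\top\lambda\|_\infty\le\theta+2\beta$.

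\emph{Step 3: only bad atoms obstruct the walk.} For $I\subset H_l$ with $|I|\le m$ put
\[
M_i^{l,I}=\sum_{h\le i,\ J_h\notin H_l}\ip{\lambda_h-\lambda_{h-1}}{d_l^I}.
\]
Call $l$ \emph{bad} if some $I\subset H_l\cap\{J_1,\dots,J_k\}$ has $|I|=m+1$, or has $|I|\le m$ and $\max_i|M^{l,I}_i|\ge y_{l,I}$. We claim that if $l$ is not bad, then $d_l$ is never frozen, and $l$ never violates (d) at a step where (a) and (b) hold.

Fix $i$, and let $I'$ be the set of elements of $H_l$ drawn at accepted steps before $i$. For the first claim take $I=I'$. For the second take $I=I'\cup\{J_i\}$, noting that $J_i\notin I'$ by (a). In both cases $|I|\le m$, and
\[
\ip{\lambda_{i-1}}{d_l}=\sum_{j\in I}\ip{a_j}{d_l}\ip{\lambda_{i-1}}{a_j}+\ip{\lambda_{i-1}}{d_l^I}.
\]
For $j\in I'$ we have $|\ip{\lambda_{i-1}}{a_j}|\le U_j+2\beta$. This follows from (b) and (c) at the step where $j$ was accepted, because all later steps are orthogonal to $a_j$. In the second case, $|\ip{\lambda_{i-1}}{a_{J_i}}|\le\beta$ by (b).

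The last term above differs from $M^{l,I}_{i-1}$ by the contributions of at most $m$ accepted steps $h$, each with $J_h\in I$. For these $|\ip{a_{J_h}}{d_l^I}|\le m\mu$, so each contributes at most $U(m\mu+2\delta)+(m+1)\beta\le(m+2)\beta$ in absolute value. Both claims now follow from \eqref{eq:level}.

\emph{Step 4: bad atoms are few.} Fix $l$ and $I\subset H_l$ with $|I|\le m$, and drop these indices from $M$, $y$ and $\upsilon$. Put $t=2Ly/\upsilon$, so that $t\le2L\sqrt{\zeta+1}/\beta$. Condition on the past of step $i$, and let $p=P_id_l^I$. At an accepted step with $J_i\notin H_l$ we have $|\ip{a_{J_i}}p|\le\delta+m\mu+2\delta\le4\delta$. So the symmetric variable $M_i-M_{i-1}$ equals either $0$ or $Z+b\ip{w_i}p$, where
\[
Z=u_{J_i}(\xi_i)\ip{a_{J_i}}p\,\mathbf 1\{|\ip{a_{J_i}}p|\le4\delta\}.
\]
Writing $\EE_i$ for the conditional expectation, we get
\[
\EE_i\,e^{\pm t(M_i-M_{i-1})}\le\EE_i\cosh(tZ)\,\exp\Big(\frac{t^2b^2\sigma^2\|p\|^2}{2n}\Big).
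\]
Put $\delta'=\max\{\sqrt{2\mu},L^{-2}\}$, so that $L\delta'\to0$. Lemma \ref{lem:facts}(i), applied to $p/2$, shows that at most $2L^4$ indices have $|\ip{a_j}p|>2\delta'$. Since $t|Z|\le4U\delta t\le L/2$, they contribute at most $2L^4e^{L/2}/N=o(1/n)$ to $\EE_i\cosh(tZ)$. For the other indices $tZ=o(1)$, and so $\cosh(tZ)\le1+(1+o(1))t^2Z^2/2$. As $p\perp W$, \eqref{eq:W} gives
\[
\EE_i\,e^{\pm t(M_i-M_{i-1})}\le\exp\Big(\frac{t^2}{2n}\big(\rho^2\|d_l^I\|^2+o(1)\big)+o(1/n)\Big).
\]

Let $\tilde M$ be $M$ stopped when $|M|$ first reaches $y$. Let $N_I$ be the number of steps with $J_i\in I$. At such a step $M$ does not move. Therefore multiplying by $e^{L\mathbf 1\{J_i\in I\}}$ increases the conditional expectation by at most $me^L/N=m/n$. We multiply the bounds over the $k$ steps and use $k/n\sim\gamma/(2L)$. For large $n$ this yields
\[
\EE\exp(\pm t\tilde M_k+LN_I)\le\exp\Big(\frac{t^2\upsilon}{4L}+1\Big).
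\]
If $I$ makes $l$ bad, then $|\tilde M_k|\ge y$ and $N_I\ge|I|$. By Markov's inequality this has probability at most
\[
2\exp\Big(1+\frac{t^2\upsilon}{4L}-ty-L|I|\Big)=2e\cdot e^{-(\zeta+\beta^2)L}.
\]
A given set of size $m+1>\zeta$ is drawn completely with probability at most $(k/N)^{m+1}\le e^{-(m+1)L}$. Each $H_l$ has boundedly many subsets, and $K=ne^{\zeta L+o(L)}$. So the expected number of bad $l$ is at most $ne^{-cL}$ for some $c=c(\beta,\zeta)>0$. This is $o(k)$.

\emph{Step 5: rejections are few.} By Steps 3 and 4, $\EE\operatorname{rank}(\mathrm{Id}-P_i)\le\dim W+k+o(k)=o(n)$. Hence
\[
\EE\|a_{J_i}-P_ia_{J_i}\|^2=\tfrac1n\EE\tr\big(S(\mathrm{Id}-P_i)\big)\le\tfrac1n\EE\operatorname{rank}(\mathrm{Id}-P_i)+\Delta=o(1),
\]
and (a) fails with probability $o(1)$. Since $\lambda_{i-1}\perp W$, \eqref{eq:W} gives $\EE\ip{\lambda_{i-1}}{a_{J_i}}^2\le2k\rho^2/n=o(1)$. So (b) fails with probability at most $\beta^2\rho^2+o(1)$. Condition (c) fails with probability $o(1)$ by the Gaussian tail bound, because $\ln(N+K)=o(n)$ and $k\to\infty$. If (a) and (b) hold but (d) fails, a bad $l$ is responsible. By (a), each $l$ is responsible at most $|H_l|\le2/\delta^2$ times. Thus $\pi_i=\PP(\chi_i=0)$ satisfies $\frac1k\sum_i\pi_i\le C\beta^2$ for large $n$.

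\emph{Step 6: the value.} Both $\lambda$ and $X$ are sums of square integrable martingale differences. Using also the symmetry $w_i\mapsto-w_i$, we get
\[
\EE\ip\lambda X=\sum_{i=1}^k\EE\Big[\chi_i\Big(u_{J_i}(\xi_i)\xi_i\|P_ia_{J_i}\|^2+b\|P_iw_i\|^2\Big)\Big].
\]
Recall that $\chi_i$ does not involve $\xi_i$, and that $0\le\EE[u_j(\xi)\xi]\le U$. So the first term has expectation at least $\EE[u_J(\xi)\xi]-U\delta^2-U\pi_i$. Next, $\EE\|P_iw_i\|^2=\sigma^2(1-o(1))$ and $\EE\|w_i\|^4\le3\sigma^4$. So the second term has expectation at least $b\sigma^2(1-o(1)-\sqrt{3\pi_i})$. Summing over $i$ and using $\EE\|\lambda\|\le\sqrt k\rho$ completes the proof.
\end{proof}

We now pass to dictionaries that may depend on the samples. Covering arguments over $\cD$ are standard \cite{VMB11}. Here the concentration within each sample reduces the required sample size by a factor $k/\kappa^2$.

\begin{proposition}\label{prop:lower}
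For all $U\ge1$ and $\eta>0$ there is $\beta>0$ such that, with high probability, $\cC(D)\ge\Theta-\eta$ for every $D\in\cD$ and every design that is $\beta$-compatible with $D$.
\end{proposition}

\begin{proof}
Put $B=2/\beta$ and
\[
g_D(x)=\max\big\{\ip\lambda x-\eps\sqrt k\|\lambda\|:\ \|D^\top\lambda\|_\infty\le1,\ \|\lambda\|\le B\sqrt k\big\}.
\]
This function is $B\sqrt k$-Lipschitz, and $0\le g_D(x)\le B\sqrt k\|x\|$. Dividing the vector of Lemma \ref{lem:walk} by $1+C\beta$ shows that $\EE g_D(X)\ge k(\Theta-\eta/2)$ if $\beta$ is small. By \eqref{eq:weak}, $C_x(D)\ge g_D(x)-B\sqrt k\,|\epsilon(x)-\eps\sqrt k|$. The sample average of the last term is $o(k)$ in probability. It therefore suffices to prove that for every $\eta'>0$, with high probability,
\begin{equation}\label{eq:unif}
\frac1T\sum_tg_D(x_t)\ge\EE g_D(X)-7\eta'k\qquad\text{for all }D\in\cD .
\end{equation}

Let $\omega=(J_i,\xi_i)_{i\le k}$. Define $\alpha(\omega)\in\R^N$ by clipping $\sum_{i:J_i=j}\xi_i$ to $[-R,R]$ for each $j$, and put $X'=A\alpha(\omega)+w$. Given the $J_i$, these sums are independent and symmetric. Hence
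\[
\EE\|X-X'\|^2\le k\,\EE[\xi^2;|\xi|>R]+k^2/N\le k(\eta'/B)^2
\]
for a large constant $R$ and large $n$. So replacing $X$ by $X'$ changes $\EE g_D$ by at most $\eta'k$. By Chebyshev's inequality, with high probability it changes the sample average by at most $2\eta'k$, for all $D$ at once.

Fix $D$ and let $\psi(\omega)=\EE_wg_D(A\alpha(\omega)+w)$. Given $\omega_1,\dots,\omega_T$, Gaussian concentration shows that $\frac1T\sum_tg_D(x_t')\ge\frac1T\sum_t\psi(\omega_t)-\eta'k$ outside an event of probability $e^{-cnT}$. Here and below $c>0$ does not depend on $n$ or $D$.

Suppose that $\omega$ and $\omega'$ differ in $h=h(\omega,\omega')$ of their $k$ pairs. Then $\alpha$ changes in at most $2h$ coordinates, and so
\[
|\psi(\omega)-\psi(\omega')|\le B\sqrt k\cdot2R\sqrt{2h\kappa}\le\eta'k+\Lambda h,\qquad\Lambda=2B^2R^2\kappa/\eta' .
\]
The function $\tilde\psi(\omega)=\inf_{\omega'}\{\psi(\omega')+\Lambda h(\omega,\omega')\}$ thus satisfies $\tilde\psi\le\psi\le\tilde\psi+\eta'k$. It changes by at most $\Lambda$ when one pair is changed. The bounded differences inequality \cite{McD89}, applied to all $kT$ pairs, gives $\frac1T\sum_t\tilde\psi(\omega_t)\ge\EE\tilde\psi-\eta'k$ outside an event of probability $\exp(-2\eta'^2kT/\Lambda^2)$. Altogether,
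\[
\PP\Big(\frac1T\sum_tg_D(x_t')<\EE g_D(X')-3\eta'k\Big)\le2e^{-ckT/\kappa^2}.
\]

There is a set of at most $(3k)^{nK}$ dictionaries in $\cD$ that approximates every $D\in\cD$ to within $1/k$ in each atom. By the sample size assumption, $nK\ln(3k)=o(kT/\kappa^2)$. So with high probability \eqref{eq:unif} holds on this set, with $6$ in place of $7$. If $D$ and $D'$ are $1/k$-close in each atom, rescaling $\lambda$ gives $g_D\le(1+B/\sqrt k)g_{D'}$, and vice versa. Since $\EE g_D(X)=O(k)$, \eqref{eq:unif} follows.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:land}]
(i) Apply Lemma \ref{lem:scalar}(i) to $\nu_D$, with $\eta/2$. The constant $U$ does not depend on $D$. Put $u_j=u(\cdot,q_j(D))$ and $U_j=\min\{U,1/q_j(D)\}$. For $\zeta=1$, condition \eqref{eq:compat} only requires $\rho\sqrt\gamma\,\|d_l\|\le1+\beta$ and $U_j|\ip{a_j}{d_l}|\le1+\beta$. Both hold, so Proposition \ref{prop:lower} applies.

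(ii) Write $\mathcal R=\{y_1,\dots,y_M\}$, where $M=o(N)$. Let $d_j=y_j$ for $j\le M$. For $M<j\le N$ let $d_j=q_ja_j+t_jy_1$, with $t_j\in[0,2]$ chosen so that $\|d_j\|=1$. Let any remaining atoms be copies of $y_1$. Fix $\delta>0$. By Lemma \ref{lem:facts}(i), all but $o(N)$ indices $j$ satisfy $j>M$ and $\max_l|\ip{a_j}{y_l}|\le\delta$. For these, $|q_j(D)-q_j|\le2\delta+\mu$. This proves the claim on the overlaps. By (i) and the uniform continuity of $V$, $\cC(D)\ge V(\nu)-o(1)$ in probability.

For the upper bound fix $\eta>0$, and take $\tau\ge1/U$ from Lemma \ref{lem:scalar}(i). Let $z_i$ be $z^\tau$ evaluated at $(\xi_i,q_{J_i})$ if $J_i>M$, and $z_i=0$ otherwise. Encode $\sum_iz_ia_{J_i}$ exactly, by putting $z_i/q_{J_i}$ on $d_{J_i}$ for each $i$ and $-\sum_it_{J_i}z_i/q_{J_i}$ on $y_1$. Given $J_i$, the variable $z_i/q_{J_i}$ is symmetric, and it is dominated by $U\xi_i^2$. By the law of large numbers, the first group of coefficients costs at most $k(s_\nu(\tau)+o(1))$ and the coefficient on $y_1$ costs $o(k)$. Encode the residual with $\mathcal R$, to within $\epsilon(X)$. By Lemma \ref{lem:facts}(ii) and \eqref{eq:cover}, this costs at most $k\gamma^{-1/2}((r_\nu(\tau)-\eps)_++o(1))$.

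All these error terms are small in mean. Hence $\EE(C_X(D)/k-\Phi_\nu(\tau))_+\to0$. By Markov's inequality, $\cC(D)\le V(\nu)+2\eta$ with high probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
The matched case follows from Theorem \ref{thm:land} and Lemma \ref{lem:scalar}(ii).

\emph{The case $\zeta<1$.} The covering frame gives the upper bound, by \eqref{eq:cover} and Lemma \ref{lem:facts}(ii). Condition \eqref{eq:compat} involves only $I=\emptyset$, and holds if $\zeta\gamma\rho^2\le1$. Apply Lemma \ref{lem:scalar} with $\nu=\delta_0$ and with $\zeta\gamma$ in place of $\gamma$. It gives such a design with $\Theta\ge v-\eta$, and Proposition \ref{prop:lower} gives the lower bound.

\emph{The lower bound for $\zeta>1$.} For a square integrable $z=z(\xi)$ put
\[
s(z)=\EE|z|,\qquad r(z)=\sqrt{\EE(\xi-z)^2+\sigma^2},\qquad e(z)=(r(z)-\eps)_+ .
\]
The soft threshold $\sgn(\xi)(|\xi|-\tau)_+$ minimizes $(\xi-z)^2+2\tau|z|$ pointwise. Given $z$, choose $\tau\in[0,\infty]$ with $\EE(|\xi|-\tau)_+=\min\{s(z),\EE|\xi|\}$. The corresponding soft threshold then has no larger $s$ and no larger $e$ than $z$. So $v=\inf_z\max_{\cK}\{\alpha s(z)+\varrho e(z)\}$.

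The expression in braces is convex and continuous in $z$, and linear on the compact convex set $\cK$. By Sion's minimax theorem, some $(\alpha,\varrho)\in\cK$ has $v=\inf_z\{\alpha s(z)+\varrho e(z)\}$. We may assume $\varrho>0$, since otherwise $v=0$. We may assume $\alpha>0$, since $(\zeta^{-1/2},\varrho)\in\cK$. Then $v/\alpha$ equals $V(\delta_1)$ computed with $(\alpha/\varrho)^2$ in place of $\gamma$. Multiply the pair from Lemma \ref{lem:scalar}(i) by $\alpha\le1$. This gives a design with $U_j=\alpha$, $\rho\le\varrho$ and $\Theta\ge v-\eta$.

By Cauchy--Schwarz and \eqref{eq:pyth}, the square of the left side of \eqref{eq:compat} is at most
\[
\big(|I|\alpha^2+(\zeta-|I|)\gamma\varrho^2\big)(1+m^2\mu).
\]
The first factor is affine in $|I|$, and it is at most $1$ at $|I|=0$ and at $|I|=m$. So for large $n$ the design is $\beta$-compatible with every $D$, and Proposition \ref{prop:lower} gives the lower bound.

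\emph{The upper bound for non-integer $\zeta>1$.} Let $z$ be a soft threshold clipped to $[-R,R]$, and write $s,r,e$ for its parameters. Choose $\tau$ and $R$ so that $\max_\cK\{\alpha s+\varrho e\}\le v+\eta$. If $s=0$, the covering frame alone has normalized cost $e/\sqrt{\zeta\gamma}+o(1)\le v+\eta+o(1)$. So let $s>0$, and put
\[
\zeta'=\zeta-m,\qquad e_1=\min\Big\{e,\frac{\zeta'\sqrt\gamma\,s}m\Big\},\qquad h=\sqrt{\frac{s^2}m+\frac{e_1^2}{\zeta'\gamma}} .
\]
The point $\alpha=s/(mh)$, $\varrho=e_1/(\zeta'\gamma h)$ lies in $\cK$. It satisfies $\alpha s+\varrho e_1=h$, and $\varrho=(\zeta\gamma)^{-1/2}$ if $e_1<e$. Hence
\begin{equation}\label{eq:target}
h+\frac{e-e_1}{\sqrt{\zeta\gamma}}=\alpha s+\varrho e\le v+\eta .
\end{equation}
We construct a dictionary that attains the left side.

Let $p=\lceil L^2\rceil$ and $G=\lfloor n/p\rfloor$. Then $G\ge p$ for large $n$, and $k/G\to\infty$. Split $\R^n$ into orthogonal subspaces $E_1,\dots,E_G$ of dimension $p$ or $p+1$. Rotate this decomposition uniformly at random, independently of the data, and let $\Pi_g$ be the projection onto $E_g$. Split $[N]$ into groups $B_1,\dots,B_G$ whose sizes differ by at most one. By Lemma \ref{lem:facts}(iii), there are sets $\mathcal R_g\subset E_g$ of at most $e^{\ell+o(L)}$ unit vectors whose convex hulls contain the balls of radius $\sqrt{2\ell/(p+1)}$ in $E_g$. Here $\ell/L\to\zeta'$.

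Put $c=s/(h\sqrt m)$ and $c'=e_1/(h\sqrt{\zeta'\gamma})$, so that $c^2+c'^2=1$. The dictionary consists of $\mathcal R$, the atoms of $A$, and all vectors
\begin{equation}\label{eq:compound}
\frac c{\sqrt m}\sum_{j\in I}\pm a_j+c'y,\qquad I\subset B_g,\quad|I|=m,\quad y\in\mathcal R_g,\quad g\le G .
\end{equation}
There are at most $ne^{mL+\ell+o(L)}$ of these, which is $o(K)$ if $\ell/L$ increases to $\zeta'$ slowly enough. By concentration on the sphere, with high probability $\|\Pi_ga_j\|^2=O((p+\ln N)/n)=o(1)$ for all $g$ and $j\in B_g$. On this event the vectors \eqref{eq:compound} have norm at most $1+o(1)$. Scaling them into the unit ball then multiplies costs by $1+o(1)$, so we may ignore it.

To encode $X$, put $z_i=z(\xi_i)$ and $Y=X-\sum_iz_ia_{J_i}$. Let $Y_1$ have length $e_1\sqrt k$ and the direction of $Y$ (a fixed direction if $Y=0$). Let $z^g\in\R^N$ collect the $z_i$ for those $J_i\in B_g$ that are drawn exactly once, and put $s_g=\|z^g\|_1$. Since $k/G\to\infty$ and $k/N\to0$, we have $s_gG/k\to s$ in probability, uniformly in $g$. Terms $z_ia_{J_i}$ with a repeated index, or in a group with $s_g<mR$, are encoded by the atoms of $A$. Their expected cost is at most $Rk^2/N+mRG=o(k)$.

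If $s_g\ge mR$, the vector $m|z^g|/s_g$ has entries in $[0,1]$ with sum $m$. It is therefore a convex combination of indicators of $m$-element subsets of $B_g$. Consequently the atoms \eqref{eq:compound}, with total coefficient $s_g/(c\sqrt m)=hs_g/s$, represent $Az^g+y'$ for any $y'\in E_g$ of length at most
\[
\rho_g=c'\,\frac{hs_g}s\sqrt{\frac{2\ell}{p+1}} .
\]
Put $\rho_g=0$ if $s_g<mR$. Choose $y'=y'_g$ as close as possible to $\Pi_gY_1$. All groups together cost at most $(h/s)\sum_i|z_i|$, which is $k(h+o(1))$ with an error that is small in mean.

Since $2\ell/(p+1)\sim\zeta'\gamma G/k$, we have $\rho_g\sqrt{G/k}\to e_1$ in probability. The random rotation gives $\|\Pi_gY_1\|\sqrt{G/k}\to e_1$ in mean square. Both limits are uniform in $g$, so
\[
\EE\Big\|Y_1-\sum_gy_g'\Big\|^2=\sum_g\EE\big(\|\Pi_gY_1\|-\rho_g\big)_+^2=o(k).
\]
By Lemma \ref{lem:facts}(ii), the remaining vector satisfies $\|Y-\sum_gy'_g\|/\sqrt k\to r-e_1$ in mean. By \eqref{eq:cover}, encoding it to within $\epsilon(X)$ costs at most $k((e-e_1)/\sqrt{\zeta\gamma}+o(1))$. Now \eqref{eq:target} and Markov's inequality give $\cC^\ast\le v+2\eta$ with high probability.
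\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pt}]
(i) The laws $\nu$ with mean at most $1-\eta/2$ form a compact set that does not contain $\delta_1$. By Lemma \ref{lem:scalar}(ii) and (iii), $V\ge V(\delta_1)+4c$ on this set for some $c>0$. By Theorems \ref{thm:value} and \ref{thm:land}(i), with high probability every $D$ with $\cC(D)\le\cC^\ast+c$ has $V(\nu_D)\le V(\delta_1)+3c$. Its mean overlap therefore exceeds $1-\eta/2$. It remains to note that $\min_{l,\pm}\|a_j\pm d_l\|^2\le2-2q_j(D)$.

(ii) Here $V(\delta_1)=V_0$ by Lemma \ref{lem:scalar}(ii). Let $D$ be the covering frame, padded with zero atoms. By \eqref{eq:cover} and Lemma \ref{lem:facts}(ii), $\cC(D)\le V_0+o(1)$ in probability. As $|\mathcal R|=o(N)$, Lemma \ref{lem:facts}(i) shows that the mean overlap tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:DT}]
As $\tau\to0$ we have $\Phi_{\delta_1}(\tau)=\EE|\xi|-\tau(1-\gamma^{-1/2})+o(\tau)$. So $V(\delta_1)\le\EE|\xi|$, with strict inequality if $\gamma>1$. If $\gamma\le1$, the pair $(\sgn\xi,0)$ is admissible, and \eqref{eq:scalarweak} gives equality.

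Now let $\xi=\pm1$. For $\zeta<1$ we have $v=(\zeta\gamma)^{-1/2}$. For $\zeta\ge1$, \eqref{eq:v} and the minimax theorem give
\[
v=\min_{0\le\tau\le1}\max_{\cK}\{\alpha(1-\tau)+\varrho\tau\}=\max_\cK\min\{\alpha,\varrho\}.
\]
Hence $v^{-2}=\max\{m+(\zeta-m)\gamma,\ \zeta\gamma\}=\zeta\gamma+m(1-\gamma)_+$.
\end{proof}

\end{document}
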